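# THE NUMBER OF TEMPERATURE STEPS NEEDED BY REVERSIBLE SIMULATED ANNEALING ON LARGE STATE SPACES

Claude

*Autonomous unpublished manuscript*

Cot and Catoni showed that, on a fixed energy landscape, very few temperature steps are needed as the number of iterations tends to infinity. We determine how many are needed when the guarantee must be uniform in the landscape. We consider reversible annealing chains with holding probabilities at least $1/2$, on a finite space $E$ with energies in $[0,W]$. For inverse temperatures $\beta_1\le\dots\le\beta_N$, put $K=W(\beta_N-\beta_1)$ and $n=1+\log|E|+W\beta_N$. For large $K$, the number of steps needed in the worst case to match such a schedule, up to a fixed additive error on the probability of failure, is of order $K\sqrt n$. This is $n^{3/2}$ when $K\asymp n$. For the lower bound, we build Metropolis landscapes of bounded degree with unit energy increments. From a given state, exponential cooling succeeds in polynomial time, while every schedule with at most $cK\sqrt n$ steps fails for an exponentially long time. A variant of unbounded degree gives the bound $n^{3/2}$ for monotone schedules and the worst initial state. For the upper bound, a random merging rule, which ignores the landscape, reduces any cooling schedule to $r$ steps with error $O(K\sqrt n/r)$, whatever its length.

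## 1. Introduction

This paper is about the number of times simulated annealing has to change its temperature. Since [11], the algorithm has commonly been run with a temperature held constant over long intervals, called steps. We ask how many steps are needed to do as well as an arbitrary cooling schedule.

Convergence under logarithmic cooling was proved by Geman and Geman [8] and characterized by Hajek [10]. For a given number $N$ of iterations, the best exponent of the probability of failure was found by Catoni [3] and Trouvé [16]. Cot and Catoni [4] showed that a number of steps independent of $N$ comes arbitrarily close to this exponent. They also showed that one schedule with about $(\log N)^{1+\varepsilon}$ steps attains it on every landscape. Their constants depend on the size of the state space, in a way which they describe as crude and leave implicit. Their theorems therefore do not say how many steps are needed when $N$ is much smaller than $|E|$, as it is in image analysis.

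We answer this question for lazy reversible chains, measuring the loss by an additive error on the probability of failure. Let $W$ be the range of the energy, and put

$$K=W(\beta_N-\beta_1),\qquad n=1+\log|E|+W\beta_N. \tag{1}$$

For a spin system of bounded degree and bounded couplings, cooled through a fixed range of temperatures, both quantities are at most of the order of the number of sites.

Our first result is that $O(K\sqrt n)$ steps always suffice (Theorem 5.2). The bound does not involve $N$, and nothing is assumed about mixing. The steps have random, unequal lengths, chosen without knowledge of the landscape.

Our second result is that this order cannot be lowered (Theorem 5.3). This is so even when the only finite communication costs are $0$ and $1$, the situation which [4] singles out as favourable to piecewise constant schedules. In our example the few-step schedule may be fitted to the landscape, may reheat, and may run exponentially longer than the exponential schedule it competes with. It still fails. The example has a prescribed initial state. A variant with larger degrees and increments treats monotone schedules under the criterion of [4], the worst initial state.

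Wegener [17] separated annealing from the one-step Metropolis algorithm on a natural problem. The work closest to ours is that of Blum, Dan and Seddighin [2]. Without assuming reversibility, they show that a grid of $\widetilde O(\sqrt N)$ temperatures suffices for schedules of length $N$. They also give lower bounds, polynomial in $N$, for grids chosen before the instance and for learning from a distribution of instances. Our upper bound is free of $N$, and our lower bound matches it on a single reversible instance. For the estimation of partition functions, about $\sqrt{\log|E|}$ temperatures suffice, up to logarithmic factors ([15]; see also [9]). In that problem equilibrium samples are available at each temperature.

The upper bound rests on a study of the derivative in $\beta$ of the law of a homogeneous chain. We write it as a covariance plus a remainder controlled by the dissipated free energy. The idea of bounding the failure of the fluctuation–dissipation relation by entropy production is due to Cugliandolo, Dean and Kurchan [5]; see [13] and [14] for related inequalities. We need a version which is uniform in time and can be summed over the steps. Random merging then cancels the covariance terms to first order.

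For the lower bound, we build a landscape which waits for a random time and then measures the temperature twice. It gives access to the ground states only if the second reading is colder. Test graphs sensitive to the temperature appear in [2]. Our thermometer uses the sensitivity of harmonic measure on a binary tree to the resistances of its left and right edges, an idea taken from [1] and [6].

## 2. Setting of the problem

**2.1. Reversible families.** Let $E$ be finite, $W>0$ and $U:E\to[0,W]$. A continuously differentiable family $(p_\beta)_{\beta\ge0}$ of Markov kernels on $E$ satisfies hypothesis $R(W)$ if, for all $\beta$ and all $x\ne y$,

$$e^{-\beta U(x)}p_\beta(x,y)=e^{-\beta U(y)}p_\beta(y,x),\qquad p_\beta(x,x)\ge\tfrac12,\qquad |\partial_\beta p_\beta(x,y)|\le Wp_\beta(x,y).$$

The main example is

$$p_\beta(x,y)=q(x,y)e^{-\beta(U(y)-U(x))^+},\qquad x\neq y,$$

where $q$ is a symmetric irreducible kernel with $q(x,x)\ge1/2$. We then call $(E,U,q)$ a *Metropolis landscape*. Such chains satisfy the hypotheses of [4]. The lazy random scan Gibbs sampler also satisfies $R(W)$.

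**2.2. Schedules.** A *schedule* of length $N$ is a sequence $(\beta_t)_{1\le t\le N}$ of nonnegative numbers. It is a *cooling schedule* if it is nondecreasing. Its *steps* are the maximal time intervals on which it is constant. Under $P_{(\beta)}$, the chain moves from $X_{t-1}$ to $X_t$ according to $p_{\beta_t}$.

The letter $C$ denotes absolute constants, which may change from line to line. Replacing $(U,\beta)$ by $(U/W,W\beta)$ leaves (1) unchanged, so we take $W=1$ in the proofs of all the upper bounds.

## 3. An upper bound for the response of a homogeneous chain to its temperature

Assume $R(1)$. Fix a length $T\ge1$, an initial law $\nu$ and a function $f:E\to\mathbb R$. Write

$$p=p_\beta,\qquad\partial=\partial_\beta,\qquad\nu_t=\nu p^t,\qquad u_t=p^{T-t}f.$$

We define the free energy, the dissipation and the mean conditional variance by

$$F(\nu)=\sum_x\nu(x)\big(\log\nu(x)+\beta U(x)\big),\quad \sigma(\nu)=F(\nu)-F(\nu p),\quad \gamma(\nu,u)=\nu\big(p(u^2)-(pu)^2\big).$$

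Put $\sigma_t=\sigma(\nu_t)$, $\gamma_t=\gamma(\nu_t,u_{t+1})$, and

$$S=\sum_{t<T}\sigma_t,\qquad Q=\sum_{t<T}\gamma_t=\mathbb E\big(f(X_T)-u_0(X_0)\big)^2\le \mathbb E f(X_T)^2.$$

Let $d_t=u_t-u_{t+1}=(p-I)u_{t+1}$. Since $d_t=pd_{t+1}$, the sequence $(d_t(X_t))_{t<T}$ is a martingale. Finally, with $M=\lfloor T/2\rfloor$, let

$$G=-\mathbb E\,\mathrm{Cov}\big(U(X_T),f(X_T)\mid X_{T-M}\big)+\mathbf 1_{\{T\text{ odd}\}}\,\mathbb E\big[U(X_0)d_0(X_0)\big].$$

**PROPOSITION 3.1** (Response to a change of temperature). *For all $T$, $\nu$, $f$ and $\beta$,*

$$|\partial(\nu p^Tf)-G|\le C\sqrt{SQ},\tag{2}$$

$$|G|\le2\sqrt Q,\tag{3}$$

$$|\partial G|\le C\sqrt{(1+S)Q}.\tag{4}$$

**COROLLARY 3.2.** *We have $|\partial(\nu p^Tf)|\le C\sqrt{(1+S)Q}$.*

The corollary follows from (2) and (3), and it will be used to prove (4). We need two lemmas.

**LEMMA 3.3.** *For any law $\nu$ and any function $u$,*

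$$\sum_{x,y}\nu(x)p(x,y)(u(y)-u(x))^2\le2\gamma(\nu,u).\tag{5}$$

*If $\alpha$ is antisymmetric and $|\alpha(x,y)|\le|u(y)-u(x)|$, then*

$$\Big|\sum_{x,y}\nu(x)p(x,y)\alpha(x,y)\Big|\le2\sqrt{\sigma(\nu)\gamma(\nu,u)}.\tag{6}$$

**LEMMA 3.4.** *If $|w|\le1$ and $0\le s\le s'<T$, then*

$$\big|\mathbb E[w(X_s)d_s(X_s)]\big|\le\frac{2}{s'-s+1}\Big(\mathbb Ew(X_s)^2+\sum_{t=s}^{s'}\sigma_t\Big)^{1/2}\Big(\sum_{t=s}^{s'}\gamma_t\Big)^{1/2}.$$

PROOF OF LEMMA 3.3. The variance of $u$ under $p(x,\cdot)$ is

$$\tfrac12\sum_{y,z}p(x,y)p(x,z)(u(y)-u(z))^2.$$

Keeping the terms where $y=x$ or $z=x$, and using $p(x,x)\ge1/2$, gives (5).

By reversibility, for every $j\ge0$,

$$F(\nu)-F(\nu p^j)=\sum_{x,y}\nu(x)p^j(x,y)\log\frac{\nu(x)p^j(x,y)}{(\nu p^j)(y)\,p^j(y,x)}.\tag{7}$$

This is the relative entropy of two laws on $E^2$. Let $c(x,y)=e^{-\beta U(x)}p(x,y)$, and let $\varphi,\varphi'$ be the densities of $\nu,\nu p$ with respect to $e^{-\beta U}$. Relative entropy dominates the squared Hellinger distance, so

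$$\sigma(\nu)\ge\sum_{x,y}c(x,y)\big(\sqrt{\varphi(x)}-\sqrt{\varphi'(y)}\big)^2.$$

Insert $\sqrt{\varphi'(y)}$ between $\sqrt{\varphi(x)}$ and $\sqrt{\varphi(y)}$, and use $\sum_{x\ne y}c(x,y)\le c(y,y)$. This gives

$$\sum_{x,y}c(x,y)\big(\sqrt{\varphi(x)}-\sqrt{\varphi(y)}\big)^2\le2\sigma(\nu).$$

The sum in (6) equals $\frac12\sum c(x,y)(\varphi(x)-\varphi(y))\alpha(x,y)$. Factor $\varphi(x)-\varphi(y)$ as a difference of squares. By the Cauchy–Schwarz inequality and (5), the sum is at most $\frac12\sqrt{2\sigma}\sqrt{8\gamma}$ in absolute value. □

PROOF OF LEMMA 3.4. A *label at time $s$* is a random variable $Y$ whose conditional law given the whole chain depends only on $X_s$. Given $Y$, the process $(X_t)_{t\ge s}$ is still a Markov chain with kernel $p$. Let $\nu_t^Y$ be its marginals. With $\mathcal I$ denoting mutual information, we have $\mathbb EF(\nu_t^Y)=F(\nu_t)+\mathcal I(Y;X_t)$. Hence

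$$\mathbb E\sum_{v=s}^{t-1}\sigma(\nu_v^Y)=\sum_{v=s}^{t-1}\sigma_v+\mathcal I(Y;X_s)-\mathcal I(Y;X_t).\tag{8}$$

Also $\mathbb E\gamma(\nu_v^Y,u_{v+1})=\gamma_v$, by linearity.

Take $Y=\pm1$ with $\mathbb E[Y\mid X_s]=w(X_s)$. Comparison with a fair sign gives $\mathcal I(Y;X_s)\le\mathbb Ew(X_s)^2$. For $s\le t\le s'$, the martingale property and (6) give

$$\big|\mathbb E[w(X_s)d_s(X_s)]\big|=\big|\mathbb E[Yd_t(X_t)]\big|\le2\,\mathbb E\sqrt{\sigma(\nu_t^Y)\gamma(\nu_t^Y,u_{t+1})}.$$

Average over $t$, and apply the Cauchy–Schwarz inequality and (8). □

PROOF OF PROPOSITION 3.1. The first term of $G$ is at most $\frac12\sqrt Q$ in absolute value. By (5), the second is at most $\sqrt{2\gamma_0}$. This proves (3).

*Proof of (2).* For $x\ne y$ with $p(x,y)>0$,

$$\partial p(x,y)=p(x,y)\big(U(x)+\partial\log c(x,y)\big),$$

and $\partial\log c$ is symmetric and bounded by $2$. The rows of $\partial p$ sum to zero, so (6) yields

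$$\partial(\nu p^Tf)=\sum_{t<T}\nu_t(\partial p)u_{t+1}=\sum_{t<T}a_t+O(\sqrt{SQ}),\qquad a_t=\mathbb E[U(X_t)d_t(X_t)].$$

For $0\le j<M$, let $s=T-1-j$ and $t\in\{s-j,s-j-1\}$. These values of $t$ run once through $T-2M,\dots,T-1$. When $T$ is odd, the remaining term $a_0$ is the second term of $G$.

By the martingale property, $a_t=\mathbb E[U(X_t)d_s(X_s)]$. On the support of $\nu_s$, put

$$w(y)=\mathbb E[U(X_t)\mid X_s=y]-p^{s-t}U(y).$$

Then $|w|\le1$. Formula (7), applied to $\nu_t$ and $s-t$, is the mean relative entropy of the law of $X_t$ given $X_s$ with respect to $p^{s-t}(X_s,\cdot)$. Pinsker's inequality therefore gives $\mathbb Ew(X_s)^2\le\sum_{v=t}^{s-1}\sigma_v$. By Lemma 3.4 with $s'=s+\lfloor j/2\rfloor$,

$$\big|a_t-\nu_s\big((p^{s-t}U)\,d_s\big)\big|\le\frac4{j+1}\Big(\sum_{v\in I_j}\sigma_v\Big)^{1/2}\Big(\sum_{v\in I_j}\gamma_v\Big)^{1/2},$$

where $I_j=\{0\le v<T:\ j/2\le T-1-v\le2j+1\}$. For each $v$, we have $\sum_{j:\,v\in I_j}(j+1)^{-1}\le4$. By the Cauchy–Schwarz inequality, these errors add up to $O(\sqrt{SQ})$.

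Write $g=p^jU$ and $u=u_{s+1}=p^jf$. The two main terms attached to $j$ add up to $\nu_s((g+pg)(pu-u))$. Now

$$(g+pg)(x)\,(pu-u)(x)+\mathrm{Cov}_{p(x,\cdot)}(g,u)=\sum_yp(x,y)\big(g(x)+g(y)\big)\big(u(y)-u(x)\big).$$

By (6), the integral of the right side under $\nu_s$ is at most $4\sqrt{\sigma_s\gamma_s}$ in absolute value. The covariances on the left are those of the increments of the martingales $p^{T-s}U(X_s)$ and $p^{T-s}f(X_s)$. Their expectations, summed over $T-M\le s<T$, give $\mathbb E\,\mathrm{Cov}(U(X_T),f(X_T)\mid X_{T-M})$. This proves (2), and with it Corollary 3.2.

*Proof of (4).* Put $s=T-M$, $P=p^M$ and $k(x)=\mathrm{Cov}_{P(x,\cdot)}(U,f)$. Then

$$\partial(\nu_sk)=(\partial\nu_s)k+\sum_{x,y}\nu_s(x)\,\partial P(x,y)\big(U(y)-PU(x)\big)\big(f(y)-Pf(x)\big).\tag{9}$$

Since $\nu_s(k^2)\le Q$, Corollary 3.2 bounds the first term by $C\sqrt{(1+S)Q}$.

The second term vanishes if $M=0$. Otherwise take $\lambda>\sqrt Q$ and independent standard Gaussian variables $\zeta_1,\zeta_2$. At the current value of $\beta$, define a label at time $s$ and a function by

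$$Y=\big(PU(X_s)+\zeta_1,\ Pf(X_s)+\lambda\zeta_2\big),\qquad f_Y=(U-Y_1)(f-Y_2).$$

The second term of (9) equals $\mathbb E[\nu_s^Y(\partial P)f_Y]$. Let $\Delta_1=U(X_T)-PU(X_s)$ and $\Delta_2=f(X_T)-Pf(X_s)$. We have $|\Delta_1|\le1$ and $\mathbb E\Delta_2^2\le Q$, so

$$\mathbb Ef_Y(X_T)^2=\mathbb E\big[(\Delta_1^2+1)(\Delta_2^2+\lambda^2)\big]\le4\lambda^2.$$

Compare the law of $Y$ given $X_s$ with the Gaussian law of the same covariance centred at $(U(X_T),f(X_T))$. This gives

$$\mathcal I(Y;X_s)-\mathcal I(Y;X_T)=\mathcal I(Y;X_s\mid X_T)\le\tfrac12\mathbb E\big[\Delta_1^2+\lambda^{-2}\Delta_2^2\big]\le1.$$

Apply Corollary 3.2 to $(\nu_s^Y,f_Y)$ for each value of $Y$, and use the Cauchy–Schwarz inequality and (8). The second term of (9) is at most $C\lambda\sqrt{2+S}$ in absolute value. Let $\lambda\downarrow\sqrt Q$.

It remains to differentiate $a_0$. Writing $\nu U$ for the measure $\nu(x)U(x)$, we have

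$$\partial a_0=(\nu U)(\partial p)u_1+\big((\nu U)p-\nu U\big)(\partial u_1).$$

By (5), the first term is at most $\sqrt{2\gamma_0}$ in absolute value. Since $0\le(\nu U)p\le\nu_1$ and $0\le\nu U\le2\nu_1$, the signed measure in the second term is $2w\nu_1$ with $|w|\le1$. Take a label $Y=\pm1$ at time $1$ with conditional mean $w(X_1)$. The second term is then $2\,\mathbb E[Y\nu_1^Y\partial(p^{T-1})f]$. Corollary 3.2 and (8) bound it by $C\sqrt{(2+S)Q}$. □

## 4. A landscape which measures its own temperature

Fix integers $m\ge h\ge1$, two lengths $\ell_1,\ell_2\in[m,m^5]$ and a threshold $A>0$. We build a graph of degree at most $5$, on which each neighbour is proposed with probability $1/20$. Vertices have energy $1$ unless stated otherwise.

**4.1. The construction.** A *buffer* is a complete binary tree of depth $m$ and constant energy.

For $0\le j\le h$, take the rooted tree with $2^{\lfloor ji/h\rfloor}$ vertices at depth $i$, $0\le i\le h$, in which vertices of equal depth have equally many children. Give energy $1+i$ to the vertices at depth $i$. Gluing two copies along their leaves produces a *link of type $j$*, whose ends are the two roots. A link of type $h+1$, or *flat link*, is a path with $2h$ edges.

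A *stage* has an entrance and ends in one or more buffers, whose leaves are its *exits*. There are four kinds.

1. A *delay* of length $\ell$ is a path with $\ell$ edges followed by a buffer.
2. The *selector* has vertices $o_0,\dots,o_{h+1}$, joined in this order by flat links. Its entrance is $o_0$. From $o_j$, a link of type $j$ leads to a buffer. We call $J$ the index of the buffer through which the selector is left.
3. A *thermometer of type $j$* is a binary tree of depth $m$ in which every left edge is replaced by a flat link and every right edge by a link of type $j$. A buffer is attached to each leaf. The *reading* at an exit is the number of right links leading to it.
4. The *target* is one edge followed by a buffer of energy $0$.

Starting from a vertex $o$, we put the following stages in series, attaching a separate copy of the next stage to every exit:

$$\text{delay }\ell_1\ \to\ \text{selector}\ \to\ \text{thermometer of type }J\ \to\ \text{delay }\ell_2\ \to\ \text{thermometer of type }J.$$

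Each final exit determines two readings $Z_1,Z_2$. We attach a target to it if and only if

$$Z_1-Z_2>A\sqrt m.\tag{10}$$

Call the resulting landscape $\mathscr L$. Its energies are integers in $[0,h+1]$ and change by at most $1$ along an edge. A branch crosses at most six buffers and two thermometers, and a link has $O(h2^h)$ vertices. Hence $2^m\le|\mathscr L|\le2^{10m}$ for large $m$.

We work with the *one-way chain*, defined as follows. Once a leaf of a buffer has been reached, all proposals from the root of that buffer back towards $o$ are rejected. At any temperature, an excursion into a buffer from its leaves reaches the root with probability $1/(2^m-1)$. So, under any schedule of length at most $2^{m/2}$,

$$\text{the true and one-way chains can be coupled to agree with probability at least }1-2^{1-m/2}.\tag{11}$$

The *duration* of a stage is the time from the first visit to one of its entrances to the first visit to one of its exits.

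**4.2. The stages at constant temperature.**

**LEMMA 4.1.** *Run the one-way chain at a constant $\beta\ge0$, and put $\kappa=h\beta/\log2$.*

(i) *The selector has mean duration at most $Cm^4$. Moreover $P(J=j)\le C2^{-|j-\kappa|/4}$ for $j\le h$, and also for $j=h+1$ if $\kappa\le h+1$.*

(ii) *For each $L>0$ there are constants $c_L,C_L>0$ with the following property. If $j=h+1$ or $|j-\kappa|\le L$, a thermometer of type $j$ has mean duration at most $C_Lm^3$, and its reading has variance at most $m/4$. If $j\le h$ and $|j-\kappa|\le L$, its mean reading $\bar Z_j(\beta)$ satisfies*

$$\bar Z_j'(\beta)\le-c_Lmh.$$

(iii) *The target has mean duration at most $Cm$. The duration of a delay of length $\ell\ge m$ has mean at most $C\ell^2$, and is at most $t$ with probability at most $Ct/\ell^2$. Its law is the same under every schedule.*

PROOF. Give a vertex the weight $\mu(x)=e^{-\beta(U(x)-1)}$, and an edge the conductance $\min(\mu(x),\mu(y))$. Ground the exits of a stage, inject a unit current at its entrance, and let $v$ be the voltage. The exit law is the outgoing current, and the mean duration is $20\sum_x\mu(x)v(x)$ ([12], Chapter 2).

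The chain may pass between copies of a stage through the preceding buffer. By symmetry, we may start it from a uniform leaf of that buffer, and then no current flows in the buffer. We can therefore compute on one copy, with an extra weight at most $1$ at its entrance. In an outgoing buffer carrying a current $\iota$, each level contributes at most $\iota$ to $\sum\mu v$. The outgoing buffers thus contribute at most $m$ in total.

Measure resistances in units of $2h$. A buffer of energy $1$ has resistance $\omega_0\le1/(2h)$, and a flat link has resistance $z_{h+1}=1$. For $j\le h$, a link of type $j$ has weight at most $4h\,2^{(j-\kappa)^+}$ and resistance

$$z_j=\frac1h\sum_{i=1}^he^{\beta i}2^{-\lfloor ji/h\rfloor}.\tag{12}$$

The $i$th term of this sum lies between $2^{(\kappa-j)i/h}$ and twice that number.

(i) The branch leaving $o_j$ has resistance $z_j+\omega_0$. This is at most $3$ if $j\ge\kappa$ or $j=h+1$.

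Suppose $j<\kappa$ and $j\le h$. Using the branch of index $\min(\lceil\kappa\rceil,h+1)$, we see that the voltage at $o_j$ is at most $\kappa-j+4$ units. By (12), $z_j\ge\frac12 2^{(\kappa-j)/2}$. Hence

$$P(J=j)\le2(\kappa-j+4)2^{-(\kappa-j)/2}.$$

Suppose $\kappa<j\le h$. Summing the geometric series in (12) gives $z_j+\omega_0\le4/(j-\kappa)$. The part of the selector beyond $o_j$ has resistance at least $1$, so $P(J>j\mid J\ge j)\le4/(j-\kappa)$. Consequently

$$P(J\ge j)\le C4^{-(j-\kappa)},\qquad\kappa\le j\le h+1.\tag{13}$$

This proves the bounds on the law of $J$.

In the original units, all voltages are at most $Ch^2$. The flat links and the links of type $j\le\kappa$ have total weight at most $Ch^2$. By (13), a link of type $j\in(\kappa,h]$ contributes at most $Ch^22^{-(j-\kappa)}$ to $\sum\mu v$. The mean duration is therefore at most $C(h^4+m)$.

(ii) Write $z=z_j$, so that $z\le2^{L+1}$. At a junction, the two subtrees beyond the links have the same resistance $\omega$, which depends only on the depth and on $z$. By induction from the buffers, $\omega\le\max(1,z)$. The fraction of the current which turns right is

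$$\pi=\frac{1+\omega}{1+z+2\omega}.$$

Thus the reading is a sum of $m$ independent Bernoulli variables, and its variance is at most $m/4$.

In the original units, a link carrying a current $\iota$ has voltage at most $C_Lh\iota$ and weight at most $C_Lh$. The currents at each depth add up to $1$, so the mean duration is at most $C_Lmh^2$.

Rayleigh's monotonicity principle gives $\omega(z)\le\omega(tz)\le t\omega(z)$ for $t\ge1$. Hence $0\le z\omega'(z)\le\omega(z)$, and

$$\frac{d\pi}{dz}=\frac{(z-1)\omega'-(1+\omega)}{(1+z+2\omega)^2}\le-\frac1{(1+z+2\omega)^2}.$$

For $j\le h$, formula (12) gives $dz/d\beta\ge2^{-L}h/2$. Summing over the $m$ depths proves the bound on $\bar Z_j'$.

(iii) The bounds on the means follow directly from the voltage formula. To cross a delay, the chain must go from the middle of its path to one end. During that time its position is a martingale with increments at most $1$, so Kolmogorov's inequality gives the lower tail. Finally, no move made during a delay changes the energy. □

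## 5. The number of steps needed to match a cooling schedule

The upper bound will come from repeated use of the following proposition. The numbers $K$ and $n$ are those of (1), computed for the schedule $(\beta)$. The symbol $\mathbf E$ denotes expectation over a random schedule.

**PROPOSITION 5.1** (One round of merging). *Let $(\beta)$ be a cooling schedule with $\rho\ge3$ steps. There is a random cooling schedule $(\beta')$, with the same length and the same first and last values, whose law depends only on $(\beta)$ and whose number of steps satisfies*

$$\rho/2\le\rho'\le\rho,\qquad\mathbf E\rho'\le31\rho/32.$$

*For every family satisfying $R(W)$, every initial law and every $\Lambda\subset E$,*

$$\mathbf E\big|P_{(\beta')}(X_N\in\Lambda)-P_{(\beta)}(X_N\in\Lambda)\big|\le CK\sqrt n/\rho.$$

Our main results are the two following theorems.

**THEOREM 5.2** (A sufficient number of steps). *Let $(\beta)$ be a cooling schedule of any length $N$, and let $r\ge2$. There is a random cooling schedule $(\beta')$ of length $N$, with at most $r$ steps, whose law depends only on $(\beta)$ and $r$, and which has the following property. For every family satisfying $R(W)$, every initial law and every $\Lambda\subset E$,*

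$$\mathbf E\big|P_{(\beta')}(X_N\in\Lambda)-P_{(\beta)}(X_N\in\Lambda)\big|\le\frac{CK\sqrt n}{r}.$$

**THEOREM 5.3** (A necessary number of steps). *For every $\varepsilon\in(0,1)$ there are $c>0$ and $h_0$ such that the following holds for all integers $m\ge h\ge h_0$.*

(i) *There is a Metropolis landscape with at most $2^{10m}$ states and degree at most $5$, in which each neighbour is proposed with probability $1/20$. Its energies are integers in $[0,h+1]$, with minimum $0$, and change by at most $1$ along an edge. It has a state $o$ such that the exponential schedule*

$$\beta_t=\tfrac12\,2^{(t-N)/m^9},\qquad1\le t\le N,\tag{14}$$

*with $N=m^9$ satisfies*

$$P_{(\beta)}(U(X_N)>0\mid X_0=o)\le\varepsilon.$$

*Every schedule $(\beta')$, monotone or not, with at most $ch\sqrt m$ steps and length $N'\le2^{m/2}$ satisfies*

$$P_{(\beta')}(U(X_{N'})>0\mid X_0=o)\ge1-\varepsilon.$$

(ii) *There is a Metropolis landscape with at most $2^{13m}$ states and energies in $[0,49m]$, with minimum $0$, on which the schedule (14) with $N=m^9\lceil\log_2m\rceil$ satisfies*

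$$\max_xP_{(\beta)}(U(X_N)>0\mid X_0=x)\le\varepsilon.$$

*It has a state from which every cooling schedule with at most $cm^{3/2}$ steps and length at most $2^{m/2}$ fails with probability at least $1-\varepsilon$.*

REMARKS. (i) In the first example $K\asymp h$ and $n\asymp m$. In the second, $K\asymp n\asymp m$. The two theorems therefore match up to a factor depending only on $\varepsilon$. The lower bounds hold for random schedules too, by averaging.

(ii) For a given landscape and initial law, Theorem 5.2 provides a deterministic schedule with at most $r$ steps whose probability of failure exceeds that of $(\beta)$ by at most $CK\sqrt n/r$.

(iii) Theorem 5.3(ii) limits any uniform version of the results of [4]. A family of cooling schedules with $O((\log N)^{a})$ steps, $a<3/2$, fails on this landscape at every horizon up to $2^{m/2}$ when $m$ is large. This includes the universally robust schedule of [4] when its parameter is less than $1/4$.

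For plain rounding we get a weaker, deterministic bound. It applies to the geometric staircases of [4], which are exponential schedules rounded down.

**PROPOSITION 5.4.** *Assume $R(W)$. Let a cooling schedule take its values in $r$ consecutive intervals $[b_k,b_{k+1})\subset\mathbb R_+$ of length at most $\delta$. Rounding each value down to the left end of its interval changes the law of $X_N$ by at most $CW\delta\sqrt{n+r}$ in total variation.*

PROOF OF PROPOSITION 5.1. Take $W=1$. Keep the lengths of the steps fixed, and regard $\Phi=P(X_N\in\Lambda)$ as a function of their values $b_1\le\dots\le b_\rho$.

Apply Section 3 to step $k$. Here $\nu$ is the law at the beginning of the step, and $f(x)$ is the probability of $\{X_N\in\Lambda\}$ given that the step ends at $x$. Neither depends on $b_k$. Call the resulting quantities $S_k$, $Q_k$ and $G_k$.

The free energy starts at most at $b_1$ and ends at least at $-\log|E|$. It increases by at most $b_{k+1}-b_k$ when the temperature changes. The $Q_k$ are the variances of successive increments of a martingale with values in $[0,1]$. Therefore

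$$\sum_kS_k\le\log|E|+b_\rho\le n,\qquad\sum_kQ_k\le1.\tag{15}$$

Put $\delta=4K/\rho$. For even $k<\rho$, let

$$\delta_k=\min(b_k-b_{k-1},\,b_{k+1}-b_k).$$

There are at least $\rho/4$ such indices, and $\sum\delta_k\le K/2$. So the set $\mathscr K$ of those with $\delta_k\le\delta$ has at least $\rho/8$ elements.

Take independent variables $\xi_k$, uniform on $[-2,2]$, and let $\psi(x)=\max(-1,\min(x,1))$. For $0\le\theta\le1$, put

$$b_k(\theta)=b_k+\delta_k\psi(\theta\xi_k),\qquad k\in\mathscr K,$$

and leave the other values unchanged. These are cooling schedules, so (15) holds for all of them. Let $(\beta')$ be the one with $\theta=1$. This construction commutes with rescaling of $\beta$, so it does not depend on $W$. Each step in $\mathscr K$ merges with a neighbour with probability at least $1/4$. This gives the assertions on $\rho'$.

We must bound the error by $C\delta\sqrt n$, and we may assume $\delta\le1$. With $z=\min(2,1/\theta)$ and $\partial_k=\partial/\partial b_k$,

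$$\frac d{d\theta}\mathbf E\,\Phi(b(\theta))=\sum_{k\in\mathscr K}\delta_k\,\mathbf E\big[\xi_k\mathbf 1_{\{|\xi_k|<z\}}\,\partial_k\Phi\big].$$

By (2) and (15), replacing every $\partial_k\Phi$ by $G_k$ changes the right side by at most $C\delta\sqrt n$. An integration by parts in $\xi_k$ gives

$$\mathbf E\big[\xi_k\mathbf 1_{\{|\xi_k|<z\}}G_k\big]=\delta_k\theta\,\mathbf E\Big[\frac{z^2-\xi_k^2}2\mathbf 1_{\{|\xi_k|<z\}}\,\partial_kG_k\Big].$$

By (4) and (15), these terms contribute at most $C\delta^2\sqrt{\rho+n}$. Since $\delta^2(\rho+n)\le4K+n\le5n$, we obtain

$$|\mathbf E\,\Phi(b(1))-\Phi(b)|\le C\delta\sqrt n.$$

Finally, the Poincaré inequality for the uniform law on a cube, Corollary 3.2 and (15) give

$$\mathrm{Var}\,\Phi(b(1))\le C\delta^2\,\mathbf E\sum_k(1+S_k)Q_k\le C\delta^2n.\qquad\square$$

PROOF OF THEOREM 5.2. We may assume that $(\beta)$ has more than $r$ steps. Apply Proposition 5.1 repeatedly. Let $\rho_i$ be the number of steps after $i$ rounds, and stop at the first $i_*$ with $\rho_{i_*}\le r$. Then $i_*$ is almost surely finite and $\rho_{i_*}\ge r/2$. On $\{i<i_*\}$, conditionally on the first $i$ rounds,

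$$\mathbf E\Big[\frac1{\rho_{i+1}}-\frac1{\rho_i}\Big]\ge\frac{\mathbf E[\rho_i-\rho_{i+1}]}{\rho_i^2}\ge\frac1{32\rho_i}.$$

Hence $\mathbf E\sum_{i<i_*}1/\rho_i\le64/r$. The numbers $K$ and $n$ do not change from one round to the next, so adding the errors proves the theorem. □

PROOF OF THEOREM 5.3. We use the landscape $\mathscr L$ and its one-way chain. Let $\eta$ be a small absolute multiple of $\varepsilon$. Terms $o(1)$ tend to zero as $h\to\infty$ with $\eta$ fixed, uniformly in $m\ge h$. Extend every schedule by its last value. Let $\tau$ be the time at which the first delay ends.

*Step 1: the parameters.* By Lemma 4.1(i), we can choose $L$ so that, at any constant temperature, the event

$$\{J=h+1\}\cup\{|J-\kappa|\le L\}$$

has probability at least $1-\eta$. Put $A=\eta^{-1/2}$. By Chebyshev's inequality, a reading covered by Lemma 4.1(ii) is within $A\sqrt m/2$ of its mean with probability at least $1-\eta$.

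By Lemma 4.1 and Markov's inequality, there is an integer $C_1=C_1(\eta)$ such that each of the following bounds holds with probability at least $1-\eta$.

- At constant temperature, the selector, the target, and a thermometer with $j=h+1$ or $|j-\kappa|\le L+1$ each last at most $C_1m^4$.
- The second delay lasts between $\ell_2^2/C_1$ and $C_1\ell_2^2$.

For constants $B\ge1$ and $c_0>0$, to be chosen as functions of $\eta$, put

$$\ell_1=\big\lceil(c_0m^9)^{1/2}\big\rceil,\qquad\ell_2=\Big\lceil\Big(\frac{Bm^9}{h\sqrt m}\Big)^{1/2}\Big\rceil,\qquad H=2C_1\ell_2^2.$$

For large $h$, both lengths lie in $[m,m^5]$, and $C_1\ell_2^2+4C_1m^4\le H\le m^9/2$.

*Step 2: constant temperature.* Condition on $\tau$, and suppose that the schedule is constant on $(\tau,\tau+H]$, with any value $\beta\ge0$. With probability $1-O(\eta)$, the second thermometer is left by time $\tau+H$ and both readings are within $A\sqrt m/2$ of $\bar Z_J(\beta)$. Then (10) fails, and the one-way chain never visits a ground state.

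*Step 3: slow cooling.* Suppose instead that on $(\tau,\tau+H]$ the schedule satisfies

$$\beta_t\le\tfrac12,\qquad\frac1{32m^9}\le\beta_t-\beta_{t-1}\le\frac1{m^9}.\tag{16}$$

Energy increments are at most $1$, so the kernels at $\beta$ and $\tilde\beta$ differ by at most $|\beta-\tilde\beta|$ in total variation. During the first $C_1m^4$ iterations of a stage, we may therefore freeze the temperature at its initial value. The coupling error is at most $(C_1m^4)^2/m^9=o(1)$. We do this for the selector, the two thermometers and the target.

Since $\kappa\le3h/4$, Lemma 4.1(i) gives $P(J=h+1)=o(1)$. Over the whole interval, $\kappa$ varies by at most $hH/(m^9\log2)=o(1)$. Thus, with probability $1-O(\eta)-o(1)$, we have $J\le h$ and $|J-\kappa|\le L+1$ throughout, and all the bounds of Step 1 hold.

Let $\beta^{(1)}$ and $\beta^{(2)}$ be the frozen values for the two thermometers. The second delay separates them, so

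$$\beta^{(2)}-\beta^{(1)}\ge\frac{\ell_2^2}{32C_1m^9}\ge\frac B{32C_1h\sqrt m}.$$

By Lemma 4.1(ii),

$$\bar Z_J(\beta^{(1)})-\bar Z_J(\beta^{(2)})\ge\frac{c_{L+1}B}{32C_1}\sqrt m.$$

Choose $B$ so that the right side is at least $3A\sqrt m$. Then (10) holds. With probability $1-O(\eta)-o(1)$, the chain reaches an exit of a target by time $\tau+H$, and it stays at energy $0$ from then on.

*Step 4: the law of $\tau$ is spread out.* We claim that under every schedule,

$$\max_tP(\tau=t)\le C/\ell_1^2.\tag{17}$$

In the first delay, the distance from $o$ is a birth-and-death chain which does not depend on the temperature. Condition on the time of the last move from distance $0$ to distance $1$ before $\tau$. The remaining time is the absorption time of this chain, started at $1$ and conditioned to reach $\ell_1+m$ before $0$.

The conditioned chain is a birth-and-death chain started at one end and absorbed at the other. Its eigenvalues $\lambda_i\ne1$ are those of the chain killed at $0$ and $\ell_1+m$. They are nonnegative by laziness. The test function equal to $\sin(\pi x/\ell_1)$ on the path, and to zero elsewhere, shows that the largest is at least $1-C/\ell_1^2$.

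We now use the passage time theorem [7]. Consider a birth-and-death chain started at one end and absorbed at the other, whose other birth and death probabilities are positive. If its eigenvalues $\lambda_i\ne1$ are nonnegative, its absorption time is a sum of independent geometric variables with success probabilities $1-\lambda_i$. The atoms of such a sum are at most $\min_i(1-\lambda_i)$, and (17) follows.

A schedule with $r$ steps is nonconstant on $(t,t+H]$ for at most $rH$ values of $t$. By Step 2 and (17), the probability that the one-way chain ever visits a ground state is at most

$$O(\eta)+\frac{CrH}{\ell_1^2}\le O(\eta)+\frac{CC_1B}{c_0}\cdot\frac r{h\sqrt m}.\tag{18}$$

*Step 5: proof of* (i). By Lemma 4.1(iii), if $c_0$ is a small enough multiple of $\eta$, then $\tau\le m^9/2$ with probability at least $1-\eta$. On this event $\tau+H\le N$, and the schedule (14) satisfies (16). Step 3 and (11) give the first assertion. The second follows from (18) and (11), for $c$ small enough.

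*Step 6: proof of* (ii). Take $h=m$. Attach to $o$ a *funnel*, that is, a binary tree of depth $12m$ rooted at $o$, whose vertices at depth $k$ have energy $1+4k$. Its edges are proposed with probability $1/20$. Also join every $x\in\mathscr L$ to every leaf $y$ of the funnel by a *long edge*, with

$$q(x,y)=q(y,x)=\tfrac14\,2^{-12m}.$$

Holding probabilities remain at least $1/2$, and the stated bounds on $|E|$ and $U$ hold.

We use three estimates.

- From a leaf, a long edge is taken with probability at most $2^{-2m}$ per iteration.
- From $\mathscr L$, when $\beta>1/16$, a long edge is taken with probability at most $e^{-47m/16}\le2^{-2m}$ per iteration.
- When $\beta\le1/16$, the depth inside the funnel is at least $2e^{-1/4}>3/2$ times more likely to increase than to decrease. Thus $(2/3)^{\text{depth}}$ is a supermartingale there. An excursion from the leaves reaches $o$ during this period with probability at most $(2/3)^{12m-1}\le2^{-2m}$.

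Start from a leaf, with a cooling schedule of length at most $2^{m/2}$. By these estimates, with probability $1-o(1)$ the chain uses no long edge and does not visit $\mathscr L$ while $\beta\le1/16$. We may thus delete the long edges and pass to the one-way chain. Steps 2 to 4 are not affected by the funnel, since Step 4 only uses the last departure from $o$. So (18) proves the assertion on schedules with few steps.

Now run (14) from an arbitrary state. During the first $m^9$ iterations, $\beta_t\le1/m$. From $\mathscr L$, a leaf of the funnel is then reached in one iteration with probability at least $e^{-49}/4$. Inside the funnel the depth has a positive drift bounded away from zero, so a leaf or $o$ is reached within $Cm$ iterations with probability at least $1/2$. Hence a leaf is reached during the first $m^9$ iterations with probability $1-o(1)$. From that time on the previous paragraph applies. In particular $\beta_\tau>1/16$ with probability $1-o(1)$.

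After time $N-m^9$, we have $\beta_t\ge1/4$. Until $\tau$, the signed distance from $o$, counted negatively in the funnel, is a lazy birth-and-death chain. Only its moves deeper into the funnel depend on $\beta$, and their probabilities decrease with $\beta$. By a monotone coupling, it finishes the first delay no later than the chain run at $\beta=1/4$.

At $\beta=1/4$ the funnel has a drift towards $o$, so $o$ is reached in mean time at most $Cm$. The total weight of the funnel is at most $\sum_k(2/e)^k\le C$. By the voltage formula, the mean time from $o$ to the end of the delay is at most $C\ell_1^2$.

For $c_0$ a small enough multiple of $\eta$, it follows that $\tau\le N-m^9/2$ with probability at least $1-\eta-o(1)$. When also $\beta_\tau>1/16$, condition (16) holds on $(\tau,\tau+H]$, and $\tau+H\le N$. Step 3 completes the proof. □

PROOF OF PROPOSITION 5.4. Take $W=1$. Cut each interval into $2^j$ equal parts, and let $(\beta^j)$ be the schedule rounded down to this finer grid. Every convex combination of $(\beta^j)$ and $(\beta^{j+1})$ is a cooling schedule, constant on each of the same family of at most $r2^{j+1}$ time intervals. The two schedules differ by at most $\delta2^{-j-1}$. By Corollary 3.2 and (15), their probabilities of $\{X_N\in\Lambda\}$ differ by at most

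$$C\delta2^{-j}\sqrt{n+r2^{j+1}}.$$

Sum over $j\ge0$, and note that $(\beta^j)\to(\beta)$. □

## 6. Conclusion

On a fixed landscape, the number of temperature steps matters little in the limit of long runs [4]. Uniformly over lazy reversible chains, and for a fixed additive error, the number needed is of order $K\sqrt n$. The two factors have a simple meaning. One passage over a barrier of height $W$ can distinguish inverse temperatures $1/W$ apart. The free energy available pays for about $n$ recorded passages, which refine this resolution by a factor $\sqrt n$.

Three questions remain open. First, for plain rounding to a uniform grid, Proposition 5.4 requires of order $K\sqrt n+K^2$ steps, and we do not know whether the second term can be removed. Second, Theorem 5.2 controls additive errors. A sharp version with relative errors would connect it with the convergence exponents of [3], [4] and [16]. Third, our landscapes were built for the purpose, and we do not know how many steps are needed for Ising or Potts models on a lattice.
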